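# What two proxies reveal about counterfactuals: Sharp bounds for deconfounding generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

DeCaFlow (Almodóvar et al., 2025) comes with the claim that, for invertible mechanisms, proxies identify a counterfactual whenever they identify the corresponding intervention. We determine how much of this can hold in the standard two-proxy graph, where one proxy causes the treatment and the other causes a scalar outcome. For models with positive $C^1$ densities on compact domains and a complete null proxy, we give sharp bounds on the expectation of every continuous function of the factual variables and the counterfactual outcome, given the single-world distributions. In this class, those distributions identify the counterfactual exactly when it is a point mass, that is, when inferring the confounder is unnecessary. For a family of conditionally Gaussian observational laws, we find sharp copula bounds in closed form, valid for all nonparametric models with a complete null proxy. These bounds do not shrink as the proxies become precise, and they can extend from rank preservation to rank reversal even with two complete proxies and a bounded bridge function. Finally, we prove a sharp distribution-free guarantee. If, given the treatment and proxies, the confounder carries at most $R$ nats about each of two potential outcomes, their normal scores have correlation at least $2e^{-2R}-1$.

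## 1 Proxy variables and counterfactual queries

An interventional query asks how a population would respond to a treatment. A counterfactual query asks how one unit, whose actual outcome is known, would have responded. Under hidden confounding, proxies of the confounder can identify the former [15]. Without hidden confounding, invertible mechanisms identify the latter [11, 16].

Almodóvar et al. [1] combine these ideas in DeCaFlow, a causal normalizing flow conditioned on a latent confounder. They state that proxy identifiability passes from interventions to counterfactuals, so that a model matching the observational law answers both correctly.

We show that this transfer fails in the graph they use to illustrate it, and we find what replaces it:

1. **Sharp bounds.** For regular models (positive $C^1$ densities on compact domains) with a complete null proxy, the bounds given the single-world distributions are convex and concave envelopes over an explicit convex set (Theorem 1).
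2. **Point identification.** In the same setting, the counterfactual is identified if and only if it does not depend on the confounder. Requiring both proxies to be complete does not change this (Theorem 2).
3. **Size of the gap.** For a conditionally Gaussian family, the sharp lower bound is an explicit Gaussian copula, whose correlation can be $-1$ (Theorem 3).
4. **A guarantee that holds.** Bounding the information that the confounder carries about the outcomes bounds the counterfactual error, and the bound is optimal (Theorem 4).

As an illustration, Corollary 1 exhibits exact fits of one observational law, all with a scalar Gaussian confounder, that agree on every intervention on the treatment. Some predict that switching the treatment would barely move a unit's outcome $y$. Others predict that it would move it to almost exactly $-y$.

### 1.1 Related works

**Proximal causal inference.** Miao et al. [15] identify interventional laws from a complete null proxy and a bridge function. They point out that the proxy mechanism itself is not identified in our graph. Schott [18] introduces extended bridge functions, which identify interventional laws jointly with the proxies. Deaner [6] studies heterogeneity across latent strata using three conditionally independent measurements, and notes that our graph lies outside that approach. We instead grant the single-world laws and characterize what remains unknown across worlds.

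**Counterfactual identification.** Counterfactuals are known to be unidentified when the outcome noise is multidimensional [14, 17]. Common responses are conditional Fréchet–Hoeffding bounds [9, 19] or a postulated cross-world correlation [3]. These results do not settle our question, because completeness restricts which noise can be attributed to the confounder. Indeed, the bounds of Theorem 3 can be strictly tighter than Fréchet–Hoeffding. Breunig [4] uses mutual information to relax unconfoundedness, whereas we use it to relax rank invariance.

**Techniques.** Remixing latent components is the source of partial identification in finite mixtures [10], and the envelopes are those of Bayesian persuasion [12]. Producing completeness by small perturbations follows ideas in [2, 5]; here the perturbation must also leave every single-world law exactly unchanged. Theorem 4 rests on Fathi's symmetrized Talagrand inequality [7], a dual form of the functional Santaló inequality [13].

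## 2 Confounded structural causal models with two proxies

Let $Z$ be the hidden confounder, $N$ the null proxy, $W$ the other proxy, $T$ a scalar treatment and $Y$ a scalar outcome. Throughout, the graph is

$$Z\to N,\,T,\,W,\,Y,\qquad N\to T\to Y\leftarrow W .$$

We write $V=(N,T)$ and $v=(n,t)$. An edge is *active* if the conditional law of the child really depends on that parent.

**Definition 1.** A *model* has $Z$ in a standard Borel space, $W\perp V\mid Z$, and potential outcomes $Y_\tau=f(\tau,W,Z,U)$ with $Y=Y_T$. The scalar noise $U$ is atomless and independent of $(Z,V,W)$. The function $f$ is continuous in $\tau$ and strictly monotone in $u$, in a direction that depends at most on $z$.

This covers the mechanisms of [1], which are $C^1$-diffeomorphic given $Z$. Given $(Z,V,W)$, the potential outcomes are comonotone. We fix a target treatment $s$, and call the law of $Y_s$ given $(V,W,Y)$ the *counterfactual*.

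**Definition 2.** A model is *complete* if, for almost every $t$ and every square-integrable $g$, the identity $\mathbb E[g(Z)\mid N,T=t]=0$ implies $g=0$ $P_Z$-almost surely. It satisfies the *proximal hypotheses* if, in addition:

- $\mathbb E[g(Z)\mid W]=0$ implies $g=0$ $P_Z$-almost surely; and
- $\iint p(z\mid w)p(w\mid z)\,dz\,dw$ and $\int p(y\mid t,z)^2p(z)\,dz$ are finite.

**The claim under study.** Take two models with the same observational law, all edges active, and the proximal hypotheses. They meet every assumption of the interventional proposition in [1, App. A.2]. According to [1, §4.2], their counterfactuals should then agree.

The argument in [1, App. A.3] asserts that completeness survives conditioning on the factual observation. But that observation fixes $N$, so no variation in the proxy remains. The appendix also repeats the two integrability conditions with this extra conditioning. Read literally, they concern densities that do not exist, since $W$ and $Y_s$ are deterministic given $Z$ and the factual observation. We therefore examine the claim as the main text states it.

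## 3 Identified sets of counterfactual queries

We state the results here and defer all proofs to Appendix A.

**Assumptions.** In this section, models are *regular*:

- $T$ and $Y$ lie in $[0,1]$. The proxies $N$ and $W$ lie in unit cubes of any dimension, each treated as one node.
- $Z$ ranges over a finite union $\mathcal Z$ of disjoint closed cubes in some $\mathbb R^d$.
- The densities $p(z,v)$, $p(w\mid z)$ and $p(y\mid t,w,z)$ are positive and continuous, with continuous derivatives in the observed variables. Mechanisms are conditional quantile functions.

**Definition 3.** A *type* is a positive continuous function $c(\tau,w,y)$ such that $\int c(\tau,w,y)\,dy$ is a probability density in $w$ that does not depend on $\tau$. A regular model has types

$$c_z(\tau,w,y)=p(w\mid z)\,p(y\mid \tau,w,z),\qquad c^v=\int c_z\,p(z\mid v)\,dz .$$

Its *single-world law* consists of $p(v)$ and the family $(c^v)_v$. We write $\tilde{\mathcal M}\sim\mathcal M$ when two models have the same single-world law.

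Since $c^v(\tau,\cdot,\cdot)$ is the density of $(W,Y_\tau)$ given $V=v$, the single-world law contains the observational law and all interventions on $T$. Any ambiguity that it leaves is therefore also left by observational data. With a bridge condition in the spirit of [18], the two sources of information coincide.

**Proposition 1.** *Suppose that, for almost every $\tau$, there is a family of bounded functions $\phi(w,y)$ that determines probability laws, and that each $\phi$ has a bounded $h$ with $\mathbb E[\phi(W,Y)-h(W)\mid N,T=\tau]=0$. Then all complete regular models with this observational law have the same single-world law.*

### 3.1 Sharp bounds

A type $c$ determines a counterfactual map. Namely, $\Gamma_c(t,w,y)$ is the unique $y'$ with

$$\int_0^{y'}c(s,w,u)\,du=\int_0^{y}c(t,w,u)\,du. \tag{1}$$

By comonotonicity, $Y_s=\Gamma_{c_Z}(T,W,Y)$. For a continuous function $\psi$, consider the query $Q_\psi(\mathcal M)=\mathbb E\,\psi(V,W,Y,Y_s)$. These queries together determine the counterfactual. We have $Q_\psi(\mathcal M)=\mathbb E\,\Psi_V(c_Z)$, where

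$$\Psi_v(c)=\iint\psi\big(v,w,y,\Gamma_c(t,w,y)\big)\,c(t,w,y)\,dw\,dy .$$

Let $\mathcal C$ be the set of types in the linear span of $\{c^v\}_v$, closed in the supremum norm. Let $\underline\Psi(v)$ and $\overline\Psi(v)$ be the infimum and supremum of $\sum_i\lambda_i\Psi_v(c_i)$ over all finite convex decompositions

$$c^v=\sum_i\lambda_ic_i,\qquad c_i\in\mathcal C .$$

These objects depend only on the single-world law.

**Theorem 1.** *Let $\mathcal M$ be regular and complete, and let $\psi$ be continuous. Every complete regular $\tilde{\mathcal M}\sim\mathcal M$ satisfies*

$$\mathbb E\,\underline\Psi(V)\ \le\ Q_\psi(\tilde{\mathcal M})\ \le\ \mathbb E\,\overline\Psi(V).$$

*Every value strictly between the bounds is attained by a complete regular $\tilde{\mathcal M}\sim\mathcal M$. This model can be chosen with the same latent dimension, and so that all active edges of $\mathcal M$ remain active.*

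Intuitively, completeness forces the latent types to obey every linear constraint obeyed by the $c^v$. The theorem shows that, as far as these bounds are concerned, it does nothing more.

### 3.2 Point identification

The trivial decomposition of $c^v$ gives the prediction $\Gamma_{c^v}(t,w,y)$. It preserves the rank of the outcome given $(N,T,W)$ and uses no latent variable. It turns out to be the only counterfactual that can be identified.

**Theorem 2.** *For a complete regular model $\mathcal M$, the following are equivalent:*

1. *All complete regular $\tilde{\mathcal M}\sim\mathcal M$ have the same counterfactual.*
2. *The map $\Gamma_{c_z}$ does not depend on $z$, that is, the counterfactual is a point mass.*
3. *The value $\Gamma_{c^{(n,t)}}(t,w,y)$ does not depend on $n$.*

*If these fail, there is a complete regular $\mathcal M_\varepsilon\sim\mathcal M$ whose counterfactual differs at every factual observation where that of $\mathcal M$ is not a point mass. It has the same latent space and prior, keeps all active edges, and satisfies the proximal hypotheses if $\mathcal M$ does.*

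DeCaFlow computes counterfactuals by sampling $Z$ from an encoder. In this setting, whenever the sampled value matters for an exact complete fit, another exact complete fit gives a different answer.

## 4 Size of the counterfactual ambiguity

We now drop regularity and work with Definition 1. Let $F_\tau(\cdot\mid V,W)$ be the conditional distribution function of $Y_\tau$, and define its *normal score*

$$G_\tau=\Phi^{-1}\big(F_\tau(Y_\tau\mid V,W)\big).$$

This is the exogenous variable that a flow with a Gaussian base and no latent variable would assign to $Y_\tau$. Such a flow predicts $G_s=G_T$.

### 4.1 A conditionally Gaussian family

Fix $a_1,a_2\ne0$ and a nonconstant $C^1$ function $\beta$ with $B:=\sup|\beta|<1$. Let $P$ be the following observational law. The variables $N$ and $T$ are independent standard normals and, with $A=a_1N+a_2T$,

$$(W,Y)\mid V\ \sim\ \mathcal N\big((A,\ \beta(T)A),\ I_2\big).$$

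For $0<r<r_*:=1/(1+B^2)$, put $\kappa=\sqrt{r/(1-r)}$, so that $0<\kappa<1/B$. With $U$ standard normal, define $\mathcal M_r$ by

$$Z\mid V\sim\mathcal N(A,r),\qquad W\mid Z\sim\mathcal N(Z,1-r),$$

$$Y_\tau=\beta(\tau)\,\frac{Z-rW}{1-r}+\sqrt{1-\kappa^2\beta(\tau)^2}\;U. \tag{2}$$

As $(Z,N,T)$ is nondegenerate Gaussian, linear regression supplies structural equations for $N$ and $T$. Hence $\mathcal M_r$ is an affine causal flow conditioned on a scalar Gaussian confounder.

Write $\Phi_\rho$ for the standard bivariate normal distribution function with correlation $\rho$, and set

$$\rho_*(t,s)=\cos\Big(\arcsin\frac{\beta(t)}B-\arcsin\frac{\beta(s)}B\Big).$$

**Theorem 3.**

1. *Every complete model with observational law $P$ has $G_\tau=Y_\tau-\beta(\tau)A$. Moreover, for almost every $(v,w)$ and all $g,g'$,*
$$\Phi_{\rho_*(t,s)}(g,g')\ \le\ \Pr(G_t\le g,\ G_s\le g'\mid v,w)\ \le\ \Phi_1(g,g').$$
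2. *Each $\mathcal M_r$ has law $P$, has all edges active, satisfies the proximal hypotheses, and has a bounded bridge function in the sense of [15]. Given $(v,w)$, the pair $(G_t,G_s)$ is Gaussian. Its correlation takes every value in $(\rho_*(t,s),1)$ as $r$ varies, so both bounds are sharp.*

The first part allows any latent space and assumes no Gaussian latent structure. The bounds do not depend on $a_1$, although the absolute correlations of $N$ and $W$ with $Z$ in $\mathcal M_r$ tend to one as $|a_1|\to\infty$. They are also unchanged when $\beta$ is scaled towards zero.

**Corollary 1.** *Suppose that $\beta=-B$ on $(-\infty,-1]$ and $\beta=B$ on $[1,\infty)$. For a unit with $t\le-1$ and a target $s\ge1$, the counterfactual under $\mathcal M_r$ is*

$$\mathcal N\big(BA+\rho\,(y+BA),\ 1-\rho^2\big),$$

*where $\rho$ ranges over all of $(-1,1)$ as $r$ varies. The two limits are point masses at $y+2BA$ and at $-y$. At any sample size, every estimator of this counterfactual mean has worst-case expected absolute error at least $|y+BA|$ over the models $\mathcal M_r$.*

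### 4.2 Counterfactuals under an information budget

The models $\mathcal M_r$ differ in how much $Z$ reveals about the outcome once the other observed variables are known. This quantity controls the counterfactual in general. Define

$$R_\tau=I(Z;Y_\tau\mid V=v,W=w),\qquad \theta_\tau=\arccos e^{-R_\tau}.$$

**Theorem 4.** *In every model of Definition 1, for almost every $(v,w)$ at which $R_t$ and $R_s$ are finite,*

$$\mathbb E[G_tG_s\mid v,w]\ \ge\ \cos(\theta_t+\theta_s). \tag{3}$$

*Consequently, $\mathbb E[(G_s-G_t)^2\mid v,w]\le2(\sqrt{R_t}+\sqrt{R_s})^2$. For $t\ne s$ and any prescribed $R_t,R_s\in(0,\infty)$, equality holds in (3) for some model of the form (2).*

**Remarks.** Inequality (3) needs no completeness, and its equality case shows that the proximal hypotheses cannot improve it. The budget is an assumption about the true model. It cannot be read from a fitted model, since it varies across the exact fits $\mathcal M_r$.

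## 5 Concluding remarks

For complete regular models on the two-proxy graph, we have determined what single-world information says about counterfactual expectations. It identifies the counterfactual only when the confounder plays no part in it. In the Gaussian family, the remaining ambiguity can be the entire Fréchet–Hoeffding range. Exact observational fit therefore does not certify a counterfactual, but Theorems 1, 3 and 4 give bounds that can be reported in its place.

**Limitations.** Our constructions use the edge $W\to Y$. We make no claim about graphs without it, or with further conditionally independent proxies. The models attaining the values in Theorem 1 have disconnected latent support. They are complete for $N$, which is the condition that [1, 15] place on the true confounder, but not for $W$. The alternatives in Theorems 2–4 do not need either concession. All results concern population laws.

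**Future work.** It remains open whether completeness for $W$ can narrow the interval of Theorem 1 without collapsing it. It also remains open how to compute the envelopes from data.

## References

[1] A. Almodóvar, A. Javaloy, J. Parras, S. Zazo, I. Valera. DeCaFlow: A deconfounding causal generative model. NeurIPS, 2025. arXiv:2503.15114.

[2] D. W. K. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics*, 2017.

[3] J. Bodik. Retrospective counterfactual prediction by conditioning on the factual outcome: A cross-world approach. arXiv:2603.27320.

[4] C. Breunig. Unconfoundedness as an information constraint. arXiv:2611.03550.

[5] I. Canay, A. Santos, A. Shaikh. On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 2013.

[6] B. Deaner. Controlling for latent confounding with triple proxies. arXiv:2204.13815.

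[7] M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electronic Communications in Probability*, 2018. arXiv:1806.06389.

[8] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[9] J. Heckman, J. Smith, N. Clements. Making the most out of programme evaluations and social experiments. *Review of Economic Studies*, 1997.

[10] M. Henry, Y. Kitamura, B. Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 2014.

[11] A. Javaloy, P. Sánchez-Martín, I. Valera. Causal normalizing flows: From theory to practice. NeurIPS, 2023.

[12] E. Kamenica, M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

[13] J. Lehec. A direct proof of the functional Santaló inequality. *Comptes Rendus Mathématique*, 2009.

[14] V. Melnychuk, D. Frauen, S. Feuerriegel. Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. NeurIPS, 2023.

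[15] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

[16] A. Nasr-Esfahany, M. Alizadeh, D. Shah. Counterfactual identifiability of bijective causal models. ICML, 2023.

[17] A. Nasr-Esfahany, E. Kıcıman. Counterfactual (non-)identifiability of learned structural causal models. Preprint, 2023.

[18] C. Schott. Identifying interventional joint distributions via extended bridge functions. arXiv:2605.20007.

[19] J. Sun, K. Zhang. Nonparametric identification and inference for counterfactual distributions with confounding. arXiv:2602.15916.

# Appendix

## A Counterfactual identifiability

### A.1 Single-world laws

*Proof of Proposition 1.* Since $(W,U)\perp V\mid Z$, the bounded function $z\mapsto\mathbb E[\phi(W,Y_\tau)-h(W)\mid Z=z]$ has conditional mean zero given $(N,T=\tau)$. By completeness it vanishes. Hence

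$$\mathbb E[\phi(W,Y_\tau)\mid V=v]=\mathbb E[h(W)\mid V=v].$$

The right side is observational. This determines $c^v(\tau,\cdot,\cdot)$ for almost every $\tau$, and by continuity for every $\tau$. ∎

**Example.** Let $\Pi$ be a 1-periodic Poisson kernel, which is positive and has no zero Fourier coefficient. With all variables in $[0,1]$, take

$$p(z,n,t)\propto\Pi(n-z)\Pi(t-z)\Pi(t-n),\qquad p(w\mid z)=\Pi(w-z),$$

$$p(y\mid t,w,z)=1+\tfrac t2(2y-1)\cos2\pi(w+z).$$

Convolution with $\Pi$ is injective, so this regular model satisfies the proximal hypotheses. For $\phi=e^{2\pi ikw}y^j$, the function $\mathbb E[\phi(W,Y_\tau)\mid Z=z]$ is a trigonometric polynomial in $z$. It therefore equals $\mathbb E[h(W)\mid Z=z]$ for a trigonometric polynomial $h$, and Proposition 1 applies.

### A.2 Sharp bounds

Types carry the supremum norm. The left side of (1) is strictly increasing in $y'$, so $\Gamma_c(t,w,y)$ is jointly continuous in $(c,t,w,y)$. Thus $\Psi_v(c)$ is jointly continuous, and it is bounded by $\|\psi\|_\infty$.

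If $c^v=\sum_i\lambda_ic_i$ is a decomposition in $\mathcal C$, then for $v'$ near $v$ the functions $c_i+c^{v'}-c^v$ lie in $\mathcal C$ and decompose $c^{v'}$. Hence $\underline\Psi$ is upper semicontinuous, and in particular measurable. Statements about $\overline\Psi$ follow on replacing $\psi$ by $-\psi$.

**Lemma A.1 (Validity).** *Every complete regular $\tilde{\mathcal M}\sim\mathcal M$ satisfies the bounds of Theorem 1.*

*Proof.* Let $\mu$ be a finite signed measure with $\int c^v\,d\mu=0$ for all $v$. The continuous function $z\mapsto\int\tilde c_z\,d\mu$ has conditional mean zero given each $v$. By completeness it vanishes identically. The Hahn–Banach and Riesz theorems now give $\tilde c_z\in\mathcal C$ for all $z$.

Fix $v$ and partition the latent space into small cells. Let $\lambda_i$ be the mass of cell $i$ under $\tilde p(\cdot\mid v)$, and let $c_i$ be the conditional average of $\tilde c_z$ on that cell. This is a decomposition of $c^v$ in $\mathcal C$. The closed convex hull of $\{\tilde c_z\}$ is a compact set of types, on which $\Psi_v$ is uniformly continuous. As the mesh tends to zero, $\sum_i\lambda_i\Psi_v(c_i)$ therefore tends to $\int\Psi_v(\tilde c_z)\tilde p(z\mid v)\,dz$. This integral thus lies in $[\underline\Psi(v),\overline\Psi(v)]$. Averaging over $v$ finishes the proof. ∎

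For sharpness, we use finite lists of continuous, possibly signed functions $L_i$ on $\mathcal Z$ such that $\int L_i=1$ and $c_i:=\int L_i(z)c_z\,dz$ is a type. Call smooth weights $\alpha_i(v)\ge0$ *admissible* if

$$r_\alpha(z\mid v):=p(z\mid v)-\sum_i\alpha_i(v)L_i(z)>0\qquad\text{for all }z,v .$$

Admissible weights form a convex set, and they satisfy

$$\sum_i\alpha_i(v)c_i+\int r_\alpha(z\mid v)c_z\,dz=c^v . \tag{4}$$

Define the affine functional

$$q(\alpha)=\mathbb E\Big[\sum_i\alpha_i(V)\Psi_V(c_i)+\int r_\alpha(z\mid V)\Psi_V(c_z)\,dz\Big].$$

**Lemma A.2 (Approximation).** *For $0<\varepsilon<1$, some list has admissible weights with $q(\alpha)\le\mathbb E\,\underline\Psi(V)+\varepsilon(1+2\|\psi\|_\infty)$.*

*Proof.* A bounded upper semicontinuous function is a decreasing limit of continuous functions. So there is a continuous $H>\underline\Psi$ with $\mathbb EH(V)<\mathbb E\,\underline\Psi(V)+\varepsilon$.

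Fix $v_0$, and choose a decomposition $c^{v_0}=\sum_i\lambda_ic_i$ in $\mathcal C$ with $\sum_i\lambda_i\Psi_{v_0}(c_i)<H(v_0)$. By the definition of $\mathcal C$, each $c_i$ is a uniform limit of functions $\int L_i(z)c_z\,dz$, with $L_i$ a linear combination of the $p(\cdot\mid v)$. Along this limit $\int L_i\to1$, so we may normalize to $\int L_i=1$.

Replace each $L_i$ by $L_i+p(\cdot\mid v_0)-\sum_j\lambda_jL_j$. The resulting change in the approximating functions tends uniformly to zero. A close enough approximation therefore consists of types, which we again call $c_i$, and satisfies

$$\sum_i\lambda_iL_i=p(\cdot\mid v_0),\qquad\sum_i\lambda_i\Psi_{v_0}(c_i)<H(v_0).$$

By continuity and positivity, $v_0$ has a neighbourhood on which

$$\sum_i\lambda_i\Psi_v(c_i)<H(v)\qquad\text{and}\qquad p(z\mid v)>(1-\varepsilon)p(z\mid v_0)\ \text{ for all }z .$$

Take a finite subcover with centres $v_j$ and data $(\lambda_{ji},L_{ji})$, and a subordinate smooth partition of unity $\chi_j$. Put $\alpha_{ji}=(1-\varepsilon)\chi_j\lambda_{ji}$. Then

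$$r_\alpha(z\mid v)=\sum_j\chi_j(v)\big[p(z\mid v)-(1-\varepsilon)p(z\mid v_j)\big]$$

is positive and has mass $\varepsilon$. Hence $q(\alpha)\le(1-\varepsilon)\mathbb EH(V)+\varepsilon\|\psi\|_\infty$, which gives the claim. ∎

The mixture (4) need not define a complete model. The next lemma repairs this without changing the single-world law.

**Lemma A.3 (Realization).** *Let $\alpha^0$ and $\alpha^1$ be admissible for the same list. Every number strictly between $q(\alpha^0)$ and $q(\alpha^1)$ equals $Q_\psi(\tilde{\mathcal M})$ for a model $\tilde{\mathcal M}$ as in Theorem 1.*

*Proof.* **Construction.** Append an index $0$ with $L_0(z)=p(z)$ and weight zero. For $\theta\in[0,1]$, put $\alpha^\theta=(1-\theta)\alpha^0+\theta\alpha^1$. For each index $i$, add to $\mathcal Z$ a new unit cube $K_i\subset\mathbb R^d$, with all cubes disjoint. Let $K=\bigcup_iK_i$.

Choose a smooth $b(z,v)\ge2$, for $z\in K$, such that the density proportional to $p(v)b(z,v)$ on $K_0$ has the edges $Z\to N$, $Z\to T$ and $N\to T$ active. Each requirement is the nonvanishing of a $2\times2$ determinant. After multiplying $b$ by a large constant, all three persist when any continuous function bounded by one is added to $b$.

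Let $e_1,e_2,\dots$ be continuous functions on $K$, bounded by one, whose span is dense in $L^2(K)$. List them so that each occurs infinitely often. Let $n_1$ be the first coordinate of $n$. Choose positive integers $k_1<k_2<\cdots$ such that

$$\Big|\int_0^1F\,\cos(2\pi k_jn_1)\,dn_1\Big|\le\frac{4^{-j}}{k_j} \tag{5}$$

for each $F$ among $p(z\mid v)$, $\alpha^0_i(v)$, $\alpha^1_i(v)$ and $b(z,v)$, uniformly in the other arguments. This is possible because integration by parts gives a factor $1/(2\pi k_j)$ with no boundary term, and the Riemann–Lebesgue lemma holds uniformly on compact families. Set

$$\eta(z,n)=\sum_{j\ge1}\frac{2^{-j}}{k_j}\cos(2\pi k_jn_1)\,e_j(z).$$

Then $|\eta|\le1$, and both this series and its derivative in $n_1$ converge uniformly. For $\delta>0$, define

$$\tilde p(z\mid v)=\begin{cases}\alpha_i^\theta(v)+\delta\,\big(b(z,v)+\eta(z,n)\big),&z\in K_i,\\[2pt] p(z\mid v)-\sum_i\tilde\alpha_i(v)L_i(z),&z\in\mathcal Z,\end{cases}$$

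where $\tilde\alpha_i(v)=\int_{K_i}\tilde p(z\mid v)\,dz$. This has total mass one. For small $\delta$ it is positive for every $\theta$.

Keep $p(v)$. Give type $c_i$ to each point of $K_i$, and keep type $c_z$ on $\mathcal Z$. This defines a regular model $\tilde{\mathcal M}$. Identity (4), applied to $\tilde\alpha$, shows that $\tilde{\mathcal M}\sim\mathcal M$. The edges into $N$ and $T$ are active on $K_0$, and active edges into $W$ and $Y$ remain active on $\mathcal Z$.

**Completeness.** Fix a value $t$ at which $\mathcal M$ is complete. Let $g\in L^2(\mathcal Z\cup K)$ satisfy $\int g(z)\tilde p(z\mid n,t)\,dz=0$ for almost all $n$, and hence for all $n$ by continuity. On $K_i$, put $g^\circ=g-\int_{\mathcal Z}gL_i$. The equation becomes

$$\int_{\mathcal Z}g(z)\,p(z\mid n,t)\,dz+\int_Kg^\circ(z)\,\tilde p(z\mid n,t)\,dz=0. \tag{6}$$

Multiply by $\cos(2\pi k_jn_1)$ and integrate over $n_1$. Orthogonality and (5) give

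$$\frac{\delta\,2^{-j}}{2k_j}\Big|\int_Kg^\circ e_j\Big|\le C\,\frac{4^{-j}}{k_j},$$

with $C$ independent of $j$. So $\int_Kg^\circ e_j\to0$. Each function in the list recurs infinitely often, so all these integrals vanish and $g^\circ=0$. Now (6) and the completeness of $\mathcal M$ give $g=0$ on $\mathcal Z$. It follows that $g=g^\circ=0$ on $K$ as well.

**Value.** We have $Q_\psi(\tilde{\mathcal M})=q(\tilde\alpha)=q(\alpha^\theta)+O(\delta)$, and this is continuous in $\theta$. For small $\delta$, the intermediate value theorem gives the required $\theta$. ∎

*Proof of Theorem 1.* Lemma A.1 gives the bounds. Apply Lemma A.2 to $\psi$ and to $-\psi$, concatenate the two lists, and pad each weight vector with zeros. For small $\varepsilon$, the two values of $q$ lie on opposite sides of any given number strictly between the bounds. Lemma A.3 realizes that number. ∎

### A.3 Point identification

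*Proof of Theorem 2.* For fixed $(t,w,y,y')$, let $D(c)$ be the left side of (1) minus its right side. The functional $D$ is linear and continuous. For a type $c$, the sign of $D(c)$ is that of $y'-\Gamma_c(t,w,y)$.

**2 implies 3.** Let $y'$ be the common value of $\Gamma_{c_z}(t,w,y)$. Then $D(c_z)=0$ for all $z$, so $D(c^v)=0$ for all $v$.

**3 implies 1 and 2.** Let $y'$ be the common value in statement 3, and let $\tilde{\mathcal M}\sim\mathcal M$ be complete and regular. The continuous function $z\mapsto D(\tilde c_z)$ has conditional mean $D(c^{(n,t)})=0$ for every $n$. For almost every $t$, completeness gives $\Gamma_{\tilde c_z}(t,w,y)=y'$ for all $z,w,y$. Continuity extends this to every $t$. Thus all these models, including $\mathcal M$, have the same deterministic counterfactual.

**1 implies 2.** We construct $\mathcal M_\varepsilon$. Let $\bar c=\int c_z\,p(z)\,dz$. Keep $p(v)$ and, for small $\varepsilon>0$, set

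$$c_z^\varepsilon=(1-\varepsilon)c_z+\varepsilon\bar c,\qquad p_\varepsilon(z\mid v)=\frac{p(z\mid v)-\varepsilon p(z)}{1-\varepsilon}.$$

This model is regular, has prior $p(z)$, and keeps active edges by continuity. It has the same single-world law, because

$$\int c^\varepsilon_z\,p_\varepsilon(z\mid v)\,dz=(c^v-\varepsilon\bar c)+\varepsilon\bar c=c^v .$$

Moreover,

$$\mathbb E_\varepsilon[g\mid v]=\mathbb E\Big[\frac{g-\varepsilon\,\mathbb Eg}{1-\varepsilon}\,\Big|\,v\Big],\qquad\mathbb E_\varepsilon[g\mid w]=\mathbb E\big[(1-\varepsilon)g+\varepsilon\,\mathbb Eg\mid w\big].$$

Both transformations of $g$ are injective, so each completeness property is inherited. The integrability conditions hold in every regular model.

Now take a factual observation at which $\Gamma_{c_z}(t,w,y)$ is not constant in $z$. If statement 2 fails, these observations form a nonempty relatively open set, which has positive probability. Let $y'=\max_z\Gamma_{c_z}(t,w,y)$. The posterior of $Z$ has full support, so $y'$ lies in the support of the counterfactual under $\mathcal M$.

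We have $D(c_z)\ge0$ for all $z$, with strict inequality on a nonempty open set. Hence $D(\bar c)>0$, and so $D(c^\varepsilon_z)>0$ for every $z$. By compactness, $\max_z\Gamma_{c_z^\varepsilon}(t,w,y)<y'$. The two counterfactuals therefore have different supports. ∎

### A.4 The conditionally Gaussian family

*Proof of Theorem 3.* **Part 2.** In $\mathcal M_r$ we have $W\mid V\sim\mathcal N(A,1)$ and

$$Z\mid V,W\sim\mathcal N\big((1-r)A+rW,\ r(1-r)\big).$$

Thus $(Z-rW)/(1-r)=A+\kappa\zeta$, where $\zeta$ is standard normal and independent of $(V,W,U)$. Consequently,

$$Y_\tau-\beta(\tau)A=\kappa\beta(\tau)\,\zeta+\sqrt{1-\kappa^2\beta(\tau)^2}\;U. \tag{7}$$

The right side is standard normal given $(V,W)$, so the observational law is $P$. The pair $(G_t,G_s)$ is conditionally Gaussian with correlation

$$\cos\big(\arcsin\kappa\beta(t)-\arcsin\kappa\beta(s)\big). \tag{8}$$

This is continuous in $r$. It tends to $1$ as $r\to0$ and to $\rho_*(t,s)$ as $r\to r_*$.

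All edges are active. Indeed, $\operatorname{Cov}(Z,N)=a_1\ne0$, the precision matrix of $(Z,N,T)$ has no zero entry, and $\beta$ is nonconstant.

The laws of $Z$ given $(N,T=t)$ and given $W$ are Gaussian location families whose means range over $\mathbb R$. They are complete by uniqueness of the two-sided Laplace transform. The first integral in Definition 2 equals $1/(1-\operatorname{corr}(Z,W)^2)$. The second is finite because $Y_t\mid Z$ is Gaussian with variance $1-r\beta(t)^2\ge1-B^2$.

Finally, let $h(y,t,w)$ be the $\mathcal N(\beta(t)w,\,1-\beta(t)^2)$ density at $y$. It is bounded and solves the bridge equation $\int h(y,t,w)\,p(w\mid v)\,dw=p(y\mid v)$.

**Part 1.** Take any complete model with law $P$. We will show that its conditional laws given $Z$ are mixtures of those in the boundary system, namely (2) with $r=r_*$.

*Step 1: the conditional laws.* For real $\xi,\omega$, put

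$$m_\tau=\xi+\beta(\tau)\omega,\qquad k_\tau=\exp\big((m_\tau^2-\xi^2-\omega^2)/2\big).$$

A direct computation under $P$ gives $\mathbb E[e^{i\xi W+i\omega Y}-k_Te^{im_TW}\mid V]=0$. Let $\varphi_z$ be the characteristic function of $W$ given $Z=z$. Completeness and $(W,U)\perp V\mid Z$ yield, for almost every $\tau$ and almost every $z$,

$$\mathbb E[e^{i\xi W+i\omega Y_\tau}\mid Z=z]=k_\tau\,\varphi_z(m_\tau). \tag{9}$$

Both sides are continuous in $(\tau,\xi,\omega)$. Using a countable dense set, we conclude that for almost every $z$, (9) holds for all $(\tau,\xi,\omega)$. Averaging (9) given $V$ shows that $(W,Y_\tau)\mid V\sim\mathcal N((A,\beta(\tau)A),I_2)$. Hence $G_\tau=Y_\tau-\beta(\tau)A$.

*Step 2: a common Gaussian factor.* Substitute $(\xi,\omega)=x\,(1,\beta(\tau))/(1+\beta(\tau)^2)$ in (9). This shows that

$$x\mapsto\varphi_z(x)\exp\Big(\frac{x^2}2\cdot\frac{\beta(\tau)^2}{1+\beta(\tau)^2}\Big)$$

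is a characteristic function. Let $|\beta(\tau)|\to B$, and note that $B^2/(1+B^2)=1-r_*$. The pointwise limit $\varphi_z(x)e^{(1-r_*)x^2/2}$ is continuous. By Lévy's continuity theorem [8], it is the characteristic function of a probability law $\nu_z$, which is measurable in $z$.

*Step 3: comparison.* Draw $(V,Z)$ as in the given model, and then draw $Z_*\sim\nu_Z$. Generate $W$ and outcomes $Y_\tau^*$ from $Z_*$ by the equations of $\mathcal M_r$ with $r=r_*$. The coefficient of $U$ may vanish here, which is harmless because this system serves only for comparison.

Given $Z_*$, the pair $(W,Y^*_\tau)$ is Gaussian with mean $Z_*u_\tau$ and covariance $I_2-r_*u_\tau u_\tau^\top$, where $u_\tau=(1,\beta(\tau))^\top$. Averaging over $\nu_z$ shows that its characteristic function given $(V,Z=z)$ is the right side of (9). Thus $(V,Z,W)$ has the same law in both systems. For each $\tau$, the variables $Y_\tau$ and $Y^*_\tau$ have the same law given $(V,Z,W)$.

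Also, $\mathbb E[e^{ixZ_*}\mid V]=e^{ixA-r_*x^2/2}$, so $Z_*\mid V\sim\mathcal N(A,r_*)$. Calculation (7) therefore applies to the comparison system. Its normal scores have joint distribution function $\Phi_{\rho_*(t,s)}$ given $(v,w)$.

Given $(V,Z,W)$, the pair $(Y_t,Y_s)$ is comonotone. Its joint distribution function is thus the largest among all pairs with the same marginals, and in particular dominates that of $(Y_t^*,Y_s^*)$. Averaging over $Z$ given $(v,w)$ proves the lower bound. The upper bound holds for any two standard normal variables. ∎

*Proof of Corollary 1.* Here (8) equals $1-2\kappa^2B^2$, which ranges over $(-1,1)$. Since $G_t=y+BA$, Gaussian conditioning gives the stated law. The possible means fill an open interval of length $2|y+BA|$, while the data have the same law in all the models. The triangle inequality gives the error bound. ∎

### A.5 The information inequality

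We use the following result [7, Theorem 1.1]. If $\gamma$ is the standard Gaussian law, $\mu$ is a centred probability law and $\nu$ is any probability law, then the quadratic Wasserstein distance satisfies

$$\mathcal W_2(\mu,\nu)^2\le2\,\mathrm{KL}(\mu\|\gamma)+2\,\mathrm{KL}(\nu\|\gamma). \tag{10}$$

*Proof of Theorem 4.* Condition throughout on $(V,W)=(v,w)$. For $\tau\in\{t,s\}$, the variable $G_\tau$ is standard normal and determines $Y_\tau$ almost surely. Hence

$$R_\tau=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(G_\tau\mid Z)\,\|\,\gamma\big).$$

As $R_\tau$ is finite, the law of $G_\tau$ given $Z$ almost surely has a density with finite differential entropy $H_\tau(Z)$. Let $\mu_\tau(Z)$ be its mean, and put $\sigma_\tau=e^{H_\tau}/\sqrt{2\pi e}$. Expanding the divergence gives $R_\tau=-\mathbb E\log\sigma_\tau$.

*Conditional means.* Gaussian laws maximize entropy at fixed variance, so $\operatorname{Var}(G_\tau\mid Z)\ge\sigma_\tau^2$. By Jensen's inequality,

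$$\mathbb E\mu_\tau^2\le1-\mathbb E\sigma_\tau^2\le1-e^{-2R_\tau}=\sin^2\theta_\tau .$$

The Cauchy–Schwarz inequality then gives $\mathbb E[\mu_t\mu_s]\ge-\sin\theta_t\sin\theta_s$.

*Conditional covariances.* Fix $Z=z$ and let $X_\tau=(G_\tau-\mu_\tau)/\sigma_\tau$. This variable is centred and has the entropy of $\gamma$, so $2\,\mathrm{KL}(\operatorname{Law}(X_\tau)\|\gamma)=\mathbb EX_\tau^2-1$. The pair $(X_t,X_s)$ is comonotone, and is therefore an optimal quadratic coupling on the line. Inequality (10) reads

$$\mathbb E(X_t-X_s)^2\le\mathbb EX_t^2+\mathbb EX_s^2-2 .$$

So $\mathbb E[X_tX_s]\ge1$, which means that $\operatorname{Cov}(G_t,G_s\mid Z)\ge\sigma_t\sigma_s$. Averaging over $Z$ and using Jensen's inequality again,

$$\mathbb E\operatorname{Cov}(G_t,G_s\mid Z)\ge e^{-R_t-R_s}=\cos\theta_t\cos\theta_s .$$

Adding the two estimates proves (3).

*Squared error.* Since $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, we have $\theta_\tau^2\le2R_\tau$. Therefore

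$$\mathbb E(G_s-G_t)^2\le2-2\cos(\theta_t+\theta_s)\le(\theta_t+\theta_s)^2\le2\big(\sqrt{R_t}+\sqrt{R_s}\big)^2 .$$

*Equality.* Given $\theta_t,\theta_s\in(0,\pi/2)$, fix $B\in(0,1)$ and put $\kappa=\max(\sin\theta_t,\sin\theta_s)/B$, so that $\kappa<1/B$. Choose a $C^1$ function $\beta$ with $\sup|\beta|=B$, $\kappa\beta(t)=\sin\theta_t$ and $\kappa\beta(s)=-\sin\theta_s$. By (7), the corresponding model has $R_\tau=-\frac12\log(1-\kappa^2\beta(\tau)^2)=-\log\cos\theta_\tau$ for $\tau\in\{t,s\}$. By (8), its correlation is exactly $\cos(\theta_t+\theta_s)$. ∎
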